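# Random Curvature Probes Can Destroy Krylov Acceleration in Hybrid Subspace Levenberg–Marquardt Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid subspace methods for large least-squares problems build each step from the gradient, Krylov vectors, earlier steps and random curvature probes. A larger subspace never gives a worse single step, so these sources are regarded as complementary. We show that over many steps they can conflict. We study the undamped reduced step on linear problems with condition number $\kappa$, using Krylov depth $q$, $m\ge1$ remembered steps and $p$ Gaussian probes per iteration. On an explicit family of problems, the method without probes finds the exact solution in two iterations. With any fixed $p\ge1$ it needs order $\kappa$ iterations to reduce the objective gap by a fixed factor $\varepsilon$, although the adequacy monitor of Hoang and Lewis equals one throughout. For one member of the family the count is $(1+o(1))\,\kappa\log(1/\varepsilon)/(4(m+1)q^2)$. When $m=1$, this matches an upper bound valid for every enrichment rule, so a single Gaussian probe is asymptotically as harmful as directions chosen by an adversary. With polynomially many probes, order $\kappa$ iterations are needed even if all previous steps are remembered.

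## 1 Introduction

Subspace methods make Levenberg–Marquardt (LM) iterations affordable by solving the linearized problem over a few directions. Common choices are Krylov vectors and earlier steps [2, 3], and random sketches [4]. The hybrid subspace LM (HSLM) method of Hoang and Lewis [1] combines the gradient, recent steps, Lanczos vectors and random products $J^\top J\omega$. It enlarges the subspace until a monitor confirms that enough of the gradient is captured. On a linear problem, exact minimization over just the gradient and the previous step is the conjugate gradient (CG) method [5], which needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. One might expect the hybrid method to be at least as fast.

CG is known to be sensitive to other modifications. A wrong initial direction can destroy finite termination [6, 7], and the short recurrence generally fails when several preconditioned directions are combined [8]. The closest result is that of Knyazev and Lashuk [9]. They construct variable preconditioners that reduce CG to the rate of steepest descent, even with full orthogonalization. Their directions are chosen adversarially, and they replace the gradient. More recently, Kuruzov, Dorofeev and Gasnikov [10] proved lower bounds linear in $\kappa$ for exact subspace methods with fixed memories. Their hard functions are not quadratic, since on quadratics their methods with a remembered step coincide with CG.

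These results leave open the situation created by the hybrid construction. The objective is a fixed quadratic, all the CG directions are retained, and the additional directions are independent of the history. Can such directions do harm, and if so, how much?

In this work, we show that they can remove the acceleration completely. One probe per iteration raises the iteration count from two to order $\kappa$, for every fixed Krylov depth and memory length, and we determine the leading constant (Theorem 1). For one remembered step, the choice implemented in [1], this constant is the worst possible (Proposition 1). Unlimited memory does not restore acceleration when many probes are used (Theorem 2). To our knowledge, these are the first such lower bounds for random enrichment. The use of $q+1$ distinct eigenvalues goes back to the analyses of steepest descent and restarted CG by Akaike [11] and Forsythe [12]. The averaging step is an instance of the ODE method of stochastic approximation [13].

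## 2 Background and notation

Let $F(x)=\frac12\|r(x)\|^2$, where $r$ is affine with Jacobian $J$. We assume that $H=J^\top J$ has extreme eigenvalues $1/\kappa$ and $1$. Write $x^\star$ for the minimizer, $g_k=\nabla F(x_k)$ and $s_k=x_{k+1}-x_k$. We set
$$
u_k=H^{1/2}(x_k-x^\star),\qquad d_k=u_{k+1}-u_k,\qquad E_k=\|u_k\|^2,\qquad \Delta_k=E_k-E_{k+1}.
$$
Thus $E_k=2(F(x_k)-F(x^\star))$, and the iteration count is $K_\varepsilon=\min\{k:E_k\le\varepsilon E_0\}$. The Chebyshev polynomial of degree $q$ is $T_q$.

We use two standard Gaussian estimates [14].

- **(G1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** A $1$-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean with probability at least $1-2e^{-t^2/2}$.

## 3 Hybrid subspace iteration

### 3.1 Subspace construction

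Let $\Omega_k\in\mathbb R^{n\times p}$ be independent standard Gaussian matrices. Call an index $j\ge0$ *remembered* at iteration $k$ if $k-m\le j<k$. The iteration is
$$
x_{k+1}=\arg\min_{x\in x_k+\mathcal V_k}F(x),\qquad
\mathcal V_k=\operatorname{span}\{g_k,\dots,H^{q-1}g_k\}+\operatorname{span}\{s_j: j\text{ remembered}\}+\operatorname{range}(H\Omega_k).\tag{1}
$$
Equivalently, $u_{k+1}$ is the projection of $u_k$ onto the orthogonal complement of
$$
\mathcal S_k=\operatorname{span}\{Hu_k,\dots,H^qu_k\}+\operatorname{span}\{d_j: j\text{ remembered}\}+\operatorname{range}(H^{3/2}\Omega_k).
$$
Hence $\|d_k\|^2=\Delta_k$. Also, $u_k$ and the remembered $d_j$ are mutually orthogonal, because $d_i\in\mathcal S_i\cap\dots\cap\mathcal S_{i+m}$ is orthogonal to $u_{i+1},\dots,u_{i+m+1}$. Comparison with a gradient step gives $E_{k+1}\le(1-1/\kappa)E_k$, so
$$
K_\varepsilon\le\lceil\kappa\log(1/\varepsilon)\rceil.\tag{2}
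$$

### 3.2 Adequacy monitor and damping

The monitor $\eta_k^{\rm sub}$ of [1] is the fraction of $\|g_k\|^2$ captured by the subspace. It equals one for (1).

If the singular-value floor in [1] is at most $1/\kappa$, the spectrally damped step is the step (1) divided by $1+\mu_k$. With the settings of [1], that step is accepted without backtracking and $\mu_k$ is halved at each iteration. We analyze the limiting step $\mu_k=0$, in exact arithmetic.

### 3.3 Test problems

Our problems have a group of well-determined directions and a large, weakly determined remainder.

**Assumption 1 (Test problems).** Fix $0<\lambda_1<\dots<\lambda_q=1$ and $a_1,\dots,a_q>0$. With $\lambda_0=1/\kappa<\lambda_1$, let
$$
H=\operatorname{diag}(\Lambda,\lambda_0I_N),\qquad \Lambda=\operatorname{diag}(\lambda_1I_\nu,\dots,\lambda_qI_\nu).
$$
Split $u_k=(v_k,w_k)$ and $v_k=(v_k^1,\dots,v_k^q)$ accordingly. The starting point satisfies $\|v_0^i\|=a_i$ and $\|w_0\|^2=\kappa$.

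The last condition says that the components of $g_0$ in the $q+1$ eigenspaces have fixed nonzero norms.

Let $\Pi_i$ be the eigenprojector of $\lambda_i$, and let $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$, with indices in $\{0,\dots,q\}$. Lagrange interpolation gives $\sum_i\ell_iP(\lambda_i)=P(0)$ whenever $\deg P\le q$. Since the Vandermonde matrix is invertible,
$$
z\perp Hu_k,\dots,H^qu_k\iff \langle z,\Pi_iu_k\rangle=\ell_i\langle z,u_k\rangle\quad(0\le i\le q).\tag{3}
$$
The equation for $i=0$ follows from the others. As $\kappa\to\infty$, we have $\ell_0\to1$ and, for $i\ge1$,
$$
b_i:=\kappa\ell_i=\bar b_i+O(1/\kappa),\qquad \bar b_i=-\frac1{\lambda_i}\prod_{j\ge1,\ j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad \operatorname{sign}\bar b_i=(-1)^i.
$$

## 4 Convergence analysis

We first derive an exact formula for one step. We then treat finite and unlimited memory in turn. Assumption 1 is in force except in Proposition 1.

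### 4.1 Exact form of the step

Without probes, the test problems are easy.

**Lemma 1 (Termination without probes).** If $p=0$ and $m\ge1$, then $x_2=x^\star$.

*Proof.* All $u_k$ lie in the $(q+1)$-dimensional space $\mathcal X$ spanned by the $\Pi_iu_0$. We have $u_1=P(H)u_0$ with $\deg P\le q$ and $P(0)=1$, so $u_1\ne0$. By (3), every $\Pi_iu_1$ is nonzero, and so $Hu_1,\dots,H^qu_1$ are independent. They are orthogonal to $u_0$ by symmetry of $H$, whereas $\langle d_0,u_0\rangle=-\Delta_0\ne0$. Thus $\mathcal S_1=\mathcal X$ and $u_2=0$. ∎

To describe the effect of the probes, define
$$
\tau_j=\frac{v_{j+1}-v_j}{\sqrt{\Delta_j}},\qquad M_k=\sum_{j\text{ remembered}}\tau_j\tau_j^\top,\qquad \widetilde M_k=M_k+\frac{v_kv_k^\top}{E_k}.
$$
Let $\mathcal L_k\subset\mathbb R^N$ be spanned by the lower blocks of $u_k$ and of the remembered $d_j$. Let $G$ contain the coordinates of the lower block of $\Omega_k$ along an orthonormal basis of $\mathcal L_k^\perp$. Given the past, $G$ is standard Gaussian.

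**Lemma 2 (Exact step).** Suppose that all $v_k^i\neq0$, that $\|\widetilde M_k\|<1$, and that $N>p+\min(k,m)$. Put $Q(v)=(v-v_k)^\top(I-\widetilde M_k)^{-1}(v-v_k)$. There is an affine map $v\mapsto w(v)\in\mathcal L_k$, determined by the past, with
$$
\|v\|^2+\|w(v)\|^2=E_k+Q(v),
$$
for which the following holds almost surely. We have $E_{k+1}>0$, and $(E_k/E_{k+1})v_{k+1}$ and $(E_k/E_{k+1})\Delta_k$ are the minimizer and the value of
$$
\min\Big\{Q(v)+\xi(v)^\top(G^\top G)^{-1}\xi(v):\ \langle v^i,v_k^i\rangle=\ell_iE_k,\ 1\le i\le q\Big\},\qquad
\xi(v)=\Omega_k^\top\begin{pmatrix}(\kappa\Lambda)^{3/2}v\\ w(v)\end{pmatrix}.\tag{4}
$$

*Proof.* Minimize $\|z-u_k\|^2$ over $z\perp\mathcal S_k$ with $\langle z,u_k\rangle=E_k$. This problem is feasible exactly when $u_{k+1}\ne0$. Its solution is then $(E_k/E_{k+1})u_{k+1}$, with value $E_k\Delta_k/E_{k+1}$.

Write $z-u_k=(v-v_k,\ \bar w+\zeta)$ with $\bar w\in\mathcal L_k$ and $\zeta\perp\mathcal L_k$. By (3), the Krylov conditions are the constraints in (4).

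Let $O_1$ and $O_2$ be the upper and lower blocks of the matrix with orthonormal columns $u_k/\sqrt{E_k}$ and $d_j/\sqrt{\Delta_j}$, for $j$ remembered. Then $O_1O_1^\top=\widetilde M_k$ and $O_2^\top O_2=I-O_1^\top O_1\succ0$. The normalization and memory conditions say that $O_2^\top\bar w=-O_1^\top(v-v_k)$. This determines $\bar w$ and gives $\|v-v_k\|^2+\|\bar w\|^2=Q(v)$. Set $w(v)=w_k+\bar w$. The norm identity follows from $(v-v_k,\bar w)\perp u_k$.

The probe conditions read $G^\top\zeta=-\xi(v)$, with $\zeta$ in the chosen coordinates. Almost surely $G$ has full column rank, so the least value of $\|\zeta\|^2$ is the second term in (4). ∎

### 4.2 Finite memory

**Assumption 2 (Finite memory).** The integers $m,p\ge1$ and $\varepsilon\in(0,1)$ are fixed, $\nu=1$, and $N=\lceil\kappa^3\log^3\kappa\rceil$.

In this subsection $\kappa\to\infty$, and constants may depend on $q,m,p,\varepsilon,\lambda_i,a_i$. Put $\gamma=\kappa^3/N\sim\log^{-3}\kappa$.

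Choose signs so that $v_0^i=a_i$. Define $v_{-1}^i=\ell_iE_0/a_i$ and $t_k=v_{k-1}-v_k$. For $0\le k<K_\varepsilon$, (3) gives
$$
v_k^iv_{k-1}^i=\ell_iE_k,\qquad v_{k+1}=\frac{E_{k+1}}{E_k}v_{k-1},\qquad t_{k+1}+t_k=\frac{\Delta_k}{E_k}v_{k-1}.\tag{5}
$$
By the second identity, $|v_k^i|$ is bounded above. By the first, it is bounded away from zero. Since $\ell_1<0$, the same two bounds hold for $\|t_k\|$, and hence for
$$
\alpha_k=\|\Lambda^{3/2}v_{k-1}\|^2/\|t_k\|^2.
$$
Finally, let
$$
y_j=\|\tau_j\|^2=\frac{\|t_{j+1}\|^2}{\Delta_j}\quad(y_j=0\text{ for }j<0),\qquad \sigma_k=1-\sum_{j=k-m}^{k-1}y_j.
$$
Call $k<K_\varepsilon$ *regular* if $\sigma_k$ and all remembered $y_j$ are at least $\kappa^{-1/10}$. At regular iterations, the method reduces to a scalar recursion.

**Lemma 3 (Scalar recursion).** There are independent $\chi^2_p$ variables $\chi_k$, and an event with probability tending to one, on which the following hold.

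1. Every regular $k$ satisfies $\Delta_k=O(\kappa^{1/10})$ and
$$
\frac1{y_k}=\frac1{\sigma_k}+\gamma\alpha_k\chi_k+O(\kappa^{-1/2}).\tag{6}
$$
2. We have $\chi_0,\dots,\chi_{m-1}\ge\gamma$. With $L=\lceil\log^2\kappa\rceil$, uniformly for $k\le\kappa^2$,
$$
\chi_k\le\log^2\kappa,\qquad \frac1L\sum_{j=0}^{L-1}\chi_{k+2(m+1)j}=p+o(1).
$$

*Proof.* Let $k$ be regular. Each remembered $\Delta_j$ is $O(\kappa^{1/10})$, so (5) gives $t_{j+1}=\pm t_k+O(\kappa^{-9/10})$. Therefore
$$
\widetilde M_k=(1-\sigma_k)\frac{t_kt_k^\top}{\|t_k\|^2}+O(\kappa^{-9/10}),
$$
and Lemma 2 applies. Its constraints force $v=v_{k-1}$, and $Q(v_{k-1})=\|t_k\|^2/\sigma_k+O(\kappa^{-7/10})$.

The vector $f=((\kappa\Lambda)^{3/2}v_{k-1},w(v_{k-1}))$ is determined by the past, and
$$
\|f\|^2=\kappa^3\|\Lambda^{3/2}v_{k-1}\|^2+O(\kappa).
$$
Set $\chi_k=\|\Omega_k^\top f\|^2/\|f\|^2$. At iterations that are not regular, use an independent $\chi_p^2$ variable instead. Given the past, $\chi_k$ always has law $\chi_p^2$, so these variables are independent.

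Part 2 now holds with probability tending to one, by Bernstein's inequality and a union bound. Indeed, each average deviates by more than $\log^{-1/4}\kappa$ with probability at most $2e^{-c\log^{3/2}\kappa}$. By (G1) and (2), we may also assume that $\|G^\top G/N-I\|\le\kappa^{-1/2}$ at all regular iterations.

Since $\gamma\chi_k=o(1)$, Lemma 2 gives
$$
\frac{E_k}{E_{k+1}}\Delta_k=\|t_k\|^2\Big(\frac1{\sigma_k}+\gamma\alpha_k\chi_k\Big)+O(\kappa^{-1/2}).
$$
Thus $\Delta_k=O(\kappa^{1/10})$. Dropping the factor $E_k/E_{k+1}$ and replacing $\|t_k\|$ by $\|t_{k+1}\|$ each cost $O(\kappa^{-4/5})$. This proves (6). ∎

For $m=1$ and constant $\alpha_k$, (6) without its error term is a random continued fraction of the type studied by Letac and Seshadri [15]. For general $m$, we read it as a transport of mass around a ring with $m+1$ sites.

Let $Y_k\in\mathbb R^{m+1}$ have $\sigma_k$ at site $k\bmod(m+1)$, and $y_j$ at site $j\bmod(m+1)$ for $k-m\le j<k$. Its entries sum to one. Since $\sigma_{k+1}=y_{k-m}+\sigma_k-y_k$, a regular iteration moves the mass
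$$
\sigma_k-y_k=\frac{\gamma\alpha_k\chi_k\sigma_k^2}{1+\gamma\alpha_k\chi_k\sigma_k}+O(\kappa^{-1/2})\tag{7}
$$
from site $k$ to site $k+1$, and changes nothing else.

For given $k\ge1$, define a rate $\bar\alpha_i$ at each site. If $m$ is even, let $\bar\alpha_i=p(\alpha_k+\alpha_{k-1})$. If $m$ is odd, let $\bar\alpha_i=2p\alpha_k$ when $i\equiv k\pmod2$, and $\bar\alpha_i=2p\alpha_{k-1}$ otherwise. Let $Y_k^*$ be the probability vector proportional to $(\bar\alpha_i^{-1/2})_i$. Its entries are at least some constant $c_0>0$. The next lemma shows that the probes drive the mass to this equilibrium and keep it there.

**Lemma 4 (Equilibration).** Fix $0<\delta<c_0/2$. There is $k_0=O_\delta(\log^3\kappa)$ such that, for large $\kappa$ and on the event of Lemma 3, every $k<K_\varepsilon$ is regular and
$$
\|Y_k-Y_k^*\|\le\delta\qquad(k_0\le k<K_\varepsilon).
$$

*Proof.* We begin with the first iterations. We have $\sigma_0=1$. For regular $k<m$, (7) gives
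$$
y_k\ge\sigma_k/2,\qquad \sigma_{k+1}\ge c\gamma^2\sigma_k^2-O(\kappa^{-1/2}).
$$
So $0,\dots,m$ are regular, and all entries of $Y_m$ exceed a fixed negative power of $\log\kappa$. After that, (6) and (7) show that a regular iteration increases the reciprocal of any entry by at most one. Hence all $k\le\log^4\kappa$ are regular. Their total decrease is $o(\kappa)$, so they do precede $K_\varepsilon$.

Next consider, on the simplex, the system
$$
\dot Y_i=f_{i-1}-f_i,\qquad f_i=\bar\alpha_iY_i^2,\qquad i\in\mathbb Z/(m+1)\mathbb Z.\tag{8}
$$
The simplex is invariant. The function $\Psi=\frac13\sum_i\bar\alpha_iY_i^3$ satisfies $\dot\Psi=-\frac12\sum_i(f_i-f_{i-1})^2$. This derivative vanishes only at $Y_k^*$, which is the unique minimizer of $\Psi$ on the simplex. The rates range over a compact set of positive vectors. By compactness, there is $T=T(\delta)$ such that every solution is within $\delta/2$ of $Y_k^*$ at all times after $T$.

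Let $k_0=2(m+1)L\lceil T/(\gamma L)\rceil$, and suppose that the $k_0$ iterations before $k<K_\varepsilon$ are regular. On this window, (5) shows that $\alpha_j$ equals $\alpha_k$ or $\alpha_{k-1}$, according to parity, up to $o(1)$.

Divide the window into blocks of $2(m+1)L$ iterations. Within a block, the total mass moved is $O(\gamma L)=o(1)$, and each site gives away mass along two arithmetic progressions of length $L$. By (7) and Lemma 3(2), a block therefore changes $Y_i$ by
$$
\gamma L\,(f_{i-1}-f_i+o(1)).
$$
This is Euler's method for (8), with step $\gamma L\to0$ and consistency error $o(1)$, over a time $T+o(1)$. Gronwall's inequality gives $\|Y_k-Y_k^*\|\le\delta$. In particular $k$ is regular, and induction completes the proof. ∎

We can now count the iterations.

**Theorem 1 (Loss of acceleration with finite memory).** Let Assumptions 1 and 2 hold, and let $\kappa\to\infty$.

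1. There is $c>0$ such that $K_\varepsilon\ge c\kappa$ with probability tending to one.
2. If $\lambda_i=\sin^2\frac{i\pi}{2q}$ and $a_i^2=|\bar b_i|$, then
$$
\frac{K_\varepsilon}{\kappa}\longrightarrow\frac{\log(1/\varepsilon)}{4(m+1)q^2}\qquad\text{in probability.}
$$

*Proof.* (1) By Lemmas 3 and 4, the first $k_0$ iterations decrease $E_k$ by $o(\kappa)$ in total. For $k_0\le k<K_\varepsilon$,
$$
\Delta_k=\|t_k\|^2/\sigma_k+o(1)=O(1).\tag{9}
$$
The total decrease must reach $(1-\varepsilon)E_0\ge(1-\varepsilon)\kappa$, which proves the claim.

(2) Here $v_{-1}^i=(-1)^ia_i(1+O(1/\kappa))$. By (5), $v_k=\beta_kv_0$ for even $k$ and $v_k=\beta_kv_{-1}$ for odd $k$, where $\beta_{-1}=\beta_0=1$ and $\beta_k\beta_{k-1}=E_k/E_0$. Put $\psi_k=\log(\beta_k/\beta_{k-1})$. This is bounded for $k<K_\varepsilon$, and
$$
\psi_{k+1}+\psi_k=\log(1-\Delta_k/E_k).\tag{10}
$$
With $V=4\sum_{i\text{ odd}}a_i^2$, we have
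$$
\|t_k\|^2=\frac{E_k}{E_0}\big(V+O(|\psi_k|)\big)+o(1),\qquad \frac{\alpha_k}{\alpha_{k-1}}=1+O(|\psi_k|)+o(1).
$$
So every entry of $Y_k^*$ is $1/(m+1)+O(|\psi_k|)+o(1)$. Lemma 4 and (9) give, with a constant independent of $\delta$,
$$
\kappa\Delta_k/E_k=(m+1)V+O(|\psi_k|+\delta)\qquad(k_0\le k<K_\varepsilon).\tag{11}
$$
Subtracting consecutive instances of (10) yields $\psi_{k+2}-\psi_k=O((|\psi_k|+\delta)/\kappa)$. Also $\psi_k=o(1)$ for $k\le k_0+1$. By (2) and Gronwall's inequality, $\psi_k=O(\delta)$ for all $k<K_\varepsilon$. Summing $-\log(1-\Delta_k/E_k)$ with the help of (11), and letting $\delta\to0$, gives
$$
K_\varepsilon/\kappa\to\log(1/\varepsilon)/((m+1)V).
$$

To compute $V$, apply $\sum_i\ell_iP(\lambda_i)=P(0)$ to $P(\lambda)=1-T_q(1-2\lambda)$. For $i\ge1$, $P(\lambda_i)$ is $2$ if $i$ is odd and $0$ if $i$ is even. Moreover $P(0)=0$ and $\kappa P(1/\kappa)\to2q^2$. Hence $\sum_{i\text{ odd}}\bar b_i=-q^2$, and $V=4q^2$. ∎

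For example, take $H=\operatorname{diag}(1,\kappa^{-1}I_N)$ and let $g_0$ have unit norm in both eigenspaces. CG stops after two steps. Adding one probe to its search plane raises the count to about $\frac\kappa8\log\frac1\varepsilon$. The next result shows that no other added directions could do worse.

**Proposition 1 (Bound for arbitrary enrichment).** Let $H$ be any symmetric matrix with spectrum in $[1/\kappa,1]$. In (1), let each $\mathcal V_k$ be any subspace containing $g_k,\dots,H^{q-1}g_k$ and, for $k\ge1$, $s_{k-1}$. With $\rho=T_q\big(\frac{\kappa+1}{\kappa-1}\big)$,
$$
E_{k+2}\le\frac{E_k}{(2\rho^2-1)^2}.
$$
Consequently, $K_\varepsilon\le(1+o(1))\,\kappa\log(1/\varepsilon)/(8q^2)$ as $\kappa\to\infty$.

*Proof.* To simplify the indices take $k=0$, and assume $E_2>0$. The matrix $Z=T_q\big(\frac{(\kappa+1)I-2\kappa H}{\kappa-1}\big)$ has norm at most one and constant term $\rho I$. The Krylov orthogonality gives $\langle Zu_1,u_0\rangle=\rho E_1$ and $\langle Zu_1,u_2\rangle=\rho E_2$.

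The vectors $u_2$ and $u_0-u_2$ are orthogonal. Bessel's inequality for $Zu_1$, with $x=E_1-E_2$, gives
$$
\rho^2E_2+\frac{\rho^2x^2}{E_0-E_2}\le E_2+x.
$$
Maximizing over $x$ yields $(\rho^2-1)E_2\le(E_0-E_2)/(4\rho^2)$, which is the claim. Finally, $2\rho^2-1=1+8q^2/\kappa+O(\kappa^{-2})$. ∎

**Remark 1 (Two-stage enrichment).** The implementation in [1] first tests the span of some probes and the remembered steps. It adds Lanczos vectors and further probes only if that test fails. Under Assumption 2 the test fails at every iteration, with probability tending to one.

To see this, let $P$ project onto the span of $g_k$ and the remembered $s_j$, and note that $g_k\perp s_j$. By (G1), for all $k\le\kappa^2$, we have $\|PH\Omega_k\|\le\log\kappa$ and the least singular value of $H\Omega_k$ is at least $\sqrt\kappa$. If $z=s+H\Omega_ky$ with $s$ in the span of the remembered steps, then
$$
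|g_k^\top z|\le\|g_k\|\,\|y\|\log\kappa,\qquad \|z\|\ge(\sqrt\kappa-\log\kappa)\|y\|.
$$
So the first test returns $\eta_k^{\rm sub}=O(\log^2\kappa/\kappa)$. One expansion by $q$ Lanczos vectors and further probes then produces (1). Theorem 1 therefore covers this rule for every fixed threshold $\eta_{\min}\in(0,1]$.

**Remark 2 (Isotropic probes).** If $H\Omega_k$ is replaced by $\Omega_k$ in (1), Theorem 1 holds with the much smaller dimension $N=\lceil\kappa\log^3\kappa\rceil$. The exponent $3/2$ in (4) becomes $1/2$. The proof is unchanged with $\gamma=\kappa/N$ and $\alpha_k=(\|\Lambda^{1/2}v_{k-1}\|^2+E_k/\kappa)/\|t_k\|^2$.

### 4.3 Unlimited memory

The count in Theorem 1 decreases with $m$, which suggests remembering every step. We now show that this is not a remedy.

**Assumption 3 (Unlimited memory).** We have $m=\infty$, $\nu=\lceil\kappa^4\rceil$, $p=2q\nu$ and $N=\lceil p\kappa^3/\theta\rceil$, where $\theta$ is a constant.

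In this subsection, the constants in $c$, $C$ and $\asymp$ depend only on $q,\lambda_i,a_i$. We choose a large number $B$, then $\theta$ large in terms of $B$, and then $\kappa$ large. Constants in $O(\cdot)$ may depend on $B$ and $\theta$.

The iteration is homogeneous, so from now on $v_k$ denotes the upper block of $u_k$ *rescaled to $E_k=\kappa$*. The quantities $\tau_j$ and $M_k$ keep their original, scale-free definitions. Put
$$
t_k=v_{k+1}-v_k,\qquad D_k=\kappa\Delta_k/E_k,\qquad M_k'=(I-M_k)^{-1}-I.
$$
Let $\mathcal U_k^i=\operatorname{span}\{v_0^i,\dots,v_k^i\}$ and $\mathcal U_k=\bigoplus_i\mathcal U_k^i$. Let $P_k^i$ be the projector onto $(v_k^i)^\perp$ in block $i$.

Lemma 6 in the Appendix supplies numbers $r_i\asymp1/\theta$ and $A_{ij}\asymp1$. Choose $\omega_i\asymp1$ with
$$
\omega_i=\sum_j(\delta_{ij}+A_{ij})\,b_j^2/\omega_j.\tag{12}
$$
Such numbers exist. The right side maps positive vectors to vectors whose entries have bounded ratios, so Brouwer's theorem gives a fixed ray. Homogeneity of degree $-1$ then gives a fixed point on that ray.

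Define $\phi_k^i=\|v_k^i\|^2/\omega_i$, and let $\overline\phi_k$ and $\underline\phi_k$ be its maximum and minimum over $i$. The next lemma splits each new block into a multiple of the old block, a correction due to memory, and a fresh direction due to the probes.

**Lemma 5 (One step).** Suppose that $k\le\kappa^{3/2}$, that $1/(2B)\le\phi_k^i\le B$ for all $i$, and that $\|M_k\|\le1/4$. Let $e_{k+1}^i$ be the component of $v_{k+1}^i$ orthogonal to $\mathcal U_k^i$. With conditional probability at least $1-2e^{-\kappa}$,
$$
v_{k+1}^i=\frac{b_i}{\|v_k^i\|^2}v_k^i+h_k^i+e_{k+1}^i,\qquad h_k^i=-r_iP_k^i(M_k't_k)^i+O(1/\kappa),\tag{13}
$$
$$
\frac1{\overline\phi_k}+c\|h_k\|^2-O(1/\kappa)\le\phi_{k+1}^i\le\frac1{\underline\phi_k}+C\|h_k\|^2+O(1/\kappa),\tag{14}
$$
$$
\|e_{k+1}^i\|\ge c\|v_{k+1}\|,\qquad \|t_k\|\le C\sqrt B,\qquad D_k\asymp\theta\|v_{k+1}\|^2,\qquad \tau_k=\frac{t_k}{\sqrt{D_k}}+O(1/\kappa).\tag{15}
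$$

*Proof.* Let $\Omega$ be the upper block of $\Omega_k$, and put $W=\Omega\Omega^\top/p$. By (G1), we may assume that $G^\top G/N=I+O(\kappa^{-3/2})$ and that the lower block of $\Omega_k^\top$ has norm at most $2\sqrt p$ on $\mathcal L_k$. We also assume the conclusions of Lemma 6 for $\mathcal U_k$.

We have $\sqrt{p/N}=O(\kappa^{-3/2})$ and $\|w(v)\|\le\sqrt\kappa+C\|v-v_k\|$. So $w(v)$ contributes to $\xi(v)/\sqrt N$ an affine function with coefficients of norm $O(1/\kappa)$. Also $\widetilde M_k=M_k+O(1/\kappa)$. Hence the objective in (4) differs from
$$
Q_0(v)=(v-v_k)^\top(I-M_k)^{-1}(v-v_k)+\theta\,v^\top\Lambda^{3/2}W\Lambda^{3/2}v
$$
by a quadratic polynomial with coefficients of norm $O(1/\kappa)$.

Let $v^\circ$ minimize $Q_0$ subject to $\langle v^i,v_k^i\rangle=b_i$. There is a feasible point of size $O(1)$, and $Q_0$ is uniformly strongly convex. Lemma 2 therefore gives
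$$
E_{k+1}/E_k=1-O(1/\kappa),\qquad v_{k+1}=v^\circ+O(1/\kappa),\qquad D_k=Q_0(v^\circ)+O(1/\kappa).
$$

With $R$ as in Lemma 6 and multipliers $\pi_i$, the optimality condition is
$$
v^\circ=Ry,\qquad y=v_k-M_k'(v^\circ-v_k)+(\pi_iv_k^i)_i\in\mathcal U_k.
$$
Here $\|y\|=O(1)$. By Lemma 6, the component of $v_{k+1}^i$ in $\mathcal U_k^i$ is $r_iy^i+O(1/\kappa)$. Its part along $v_k^i$ is fixed by the constraint, and applying $P_k^i$ gives the rest. This proves (13). Lemma 6 also gives
$$
\|e_{k+1}^i\|^2=\sum_jA_{ij}z_j+O(1/\kappa),\qquad \|v_{k+1}^i\|^2=z_i+\sum_jA_{ij}z_j+O(1/\kappa),
$$
where $z_j=b_j^2/\|v_k^j\|^2+\|h_k^j\|^2\ge c/B$. Together with (12), these prove (14) and the first part of (15).

Next, $\|h_k\|\le C\|t_k\|/\theta+O(1/\kappa)$, so (14) gives $\|t_k\|\le C\sqrt B$. The second term of $Q_0(v^\circ)$ is $\asymp\theta\|v_{k+1}\|^2\ge c\theta/B$, and the first is at most $CB$. This gives the estimate of $D_k$. The formula for $\tau_k$ follows from $E_{k+1}/E_k=1-O(1/\kappa)$. ∎

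It remains to show that the hypotheses of Lemma 5 persist. The fresh directions keep $M_k$ small. The memory correction prevents the even and odd iterates from drifting apart in size.

**Theorem 2 (Loss of acceleration with unlimited memory).** Let Assumptions 1 and 3 hold. There are constants $\theta$ and $C_*$, depending only on $q,\lambda_i,a_i$, such that with probability tending to one as $\kappa\to\infty$,
$$
E_{k+1}\ge(1-C_*/\kappa)E_k\qquad\text{for all }k\le\kappa^{3/2}.
$$
In particular, for fixed $\varepsilon$, we have $K_\varepsilon\ge\kappa\log(1/\varepsilon)/(2C_*)$ with probability tending to one.

*Proof.* By a union bound, we may assume that the conclusions of Lemma 5 hold whenever its hypotheses do. We prove the hypotheses by induction. For large $B$ they hold at $k=0$, and $\overline\phi_0,\overline\phi_1\le B/4$ by (14), since $M_0=0$.

Suppose they hold at all $j\le k$. Then (14) gives $\underline\phi_{k+1}\ge1/(2B)$. Below, $[z_j]$ denotes the matrix with columns $z_j$, for $0\le j\le k$.

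*Step 1: the memory matrix.* By (15), $\|\tau_k\|^2\le CB^2/\theta$, so $\|M_{k+1}\|\le1/2$. Put $\tilde\tau_j=(I-M_j)^{-1}\tau_j$. The Sherman–Morrison formula gives $M_{j+1}'-M_j'\succeq\tilde\tau_j\tilde\tau_j^\top$. Summing, we get $\|[\tilde\tau_j]\|^2\le\|M'_{k+1}\|\le1$. Also $\|[\tau_j]\|\le1$. Therefore $\|[M_j'\tau_j]\|\le2$.

Fix $i$ and let $\hat v_j=v_j^i/\|v_j^i\|$. Expanding $P_j^i$ in (13) gives
$$
\hat v_{j+1}=\gamma_j\hat v_j+\frac{e_{j+1}^i}{\|v_{j+1}^i\|}+\varrho_j,\qquad
\varrho_j=-\frac{r_i\sqrt{D_j}}{\|v_{j+1}^i\|}(M_j'\tau_j)^i+O(1/\kappa),
$$
where $|\gamma_j-\langle\hat v_{j+1},\hat v_j\rangle|\le CB/\theta$. The first part of (15) shows that $|\gamma_j|\le1-c$. By (15) and $k\le\kappa^{3/2}$,
$$
\|[\varrho_j]\|\le C\theta^{-1/2}+O(\kappa^{-1/4})\le1.
$$
The vector $\hat v_0$ and the vectors $e_{j+1}^i/\|v_{j+1}^i\|$ are mutually orthogonal and have norm at most one. Thus $\hat V=[\hat v_0,\dots,\hat v_{k+1}]$ satisfies $\|\hat V\|\le(1-c)\|\hat V\|+2$, and so $\|\hat V\|\le C$.

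It follows that $\|[t_j]\|\le C\sqrt B$. Since $D_j\ge c\theta/B$, we obtain
$$
\|M_{k+1}\|=\|[\tau_j]\|^2\le CB^2/\theta\le1/4.\tag{16}
$$
The same bound holds for the earlier $M_j$. With $\delta=B^5/\theta^4$, (13) now gives $\|h_j\|^2\le C\delta$ for $j\le k$.

*Step 2: the size of the iterates.* For $0\le l\le k-1$, two applications of (14) give
$$
\overline\phi_{l+2}\le\Big(\frac1{\overline\phi_l}+c\|h_l\|^2\Big)^{-1}+C\delta\le\overline\phi_l+1.\tag{17}
$$
We must show that $\overline\phi_{k+1}\le B$. This is known for $k=0$. Otherwise take $l=k-1$. By (17), we may assume $\overline\phi_l>B/2$.

Then $l\ge2$ and $\overline\phi_{l-2}>B/4$, so in fact $l\ge4$. By (14) and (15), all blocks of $v_{l-2}$ and $v_l$ have squared norm $\asymp B$, and all blocks of $v_{l-1}$ and $v_{l+1}$ have squared norm $\asymp1/B$. We claim that
$$
\|h_l\|^2\ge c\delta.\tag{18}
$$

First, $\|\tau_{l-1}\|^2\le C/\theta$, $\|v_{l+1}\|\le CB^{-1/2}$ and $\|M_l'-M_l\|\le2\|M_l\|^2$. With (16), these give
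$$
\|M_l't_l+M_{l-1}v_l\|\le CB^{3/2}/\theta.
$$
Second, (13) gives $|\langle v_l,v_{l-1}\rangle|\le C$ and
$$
\langle v_l,v_{l-2}\rangle\ge\sum_i\frac{b_i^2}{\|v_{l-1}^i\|^2}-1\ge cB.
$$
Since $D_{l-2}\le C\theta/B$, we get $v_l^\top M_{l-1}v_l\ge\langle v_l,\tau_{l-2}\rangle^2\ge cB^3/\theta$. Hence
$$
\|M_{l-1}v_l\|\ge cB^{5/2}/\theta.
$$
Third, $M_{l-1}v_l\in\mathcal U_{l-1}$. For $z\in\mathcal U_{l-1}^i$, (15) gives
$$
\|P_l^iz\|\ge\|z\|\,\|e_l^i\|/\|v_l^i\|\ge c\|z\|.
$$
Substituting these three estimates into (13) yields $\|h_l\|\ge\theta^{-2}(cB^{5/2}-CB^{3/2})$. This proves (18) for large $B$.

Finally, $B\delta$ is small, so (17) and (18) give
$$
\overline\phi_{l+2}\le\overline\phi_l-cB^2\delta+C\delta\le\overline\phi_l\le B.
$$
This closes the induction. By (15), $D_k\le C\theta B=:C_*$ for all $k\le\kappa^{3/2}$. ∎

## 5 Discussion

We have shown that random probes can cancel the acceleration that memory provides. The lower bounds hold on problems that the same method solves in two iterations without probes, and by (2) their order in $\kappa$ is sharp. The adequacy monitor cannot detect the loss.

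The proof of Theorem 1 shows the mechanism. Fast convergence requires a combination of the current directions in which the high-curvature components cancel, followed by a long move along that combination. Each probe improves the current step slightly, but it also adds a random low-curvature component to that step. Once the step is remembered, this component makes the long move too costly.

These are worst-case statements about the undamped step, in dimensions polynomial in $\kappa$. We have not treated nonzero damping, and we report no numerical experiments. In [1] the Krylov depth and the number of probes are proportional to $n$, which lies outside our assumptions, so our results do not conflict with the experiments there. It remains open how small the dimension can be, and how few probes suffice against unlimited memory.

The choice of memory matters. Methods that store suitable weighted sums of gradients and steps have accelerated guarantees that use only orthogonality and sufficient decrease [10, 16]. Such guarantees survive any enrichment. Our results suggest adding such sums to the candidate pool whenever random probes are used.

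## Appendix

### A Compression of a Wishart resolvent

We use the conventions of Section 4.3. Let $\Omega\in\mathbb R^{q\nu\times p}$ be standard Gaussian, and put
$$
W=\Omega\Omega^\top/p,\qquad R=(I+\theta\Lambda^{3/2}W\Lambda^{3/2})^{-1}.
$$

**Lemma 6.** There are deterministic numbers $r_i\asymp1/\theta$ and $A_{ij}\asymp1$ with the following property. Let $\mathcal U=\bigoplus_i\mathcal U^i$ be fixed, with $\mathcal U^i$ in block $i$ and $\dim\mathcal U\le2q\kappa^{3/2}$. Let $P$ project onto $\mathcal U$. With probability at least $1-e^{-\kappa}$, the spectrum of $W$ lies in $[1/20,3]$ and, for all $y\in\mathcal U$,
$$
(PRy)^i=r_iy^i+O(\|y\|/\kappa),\qquad \|((I-P)Ry)^i\|^2=\sum_jA_{ij}r_j^2\|y^j\|^2+O(\|y\|^2/\kappa).
$$

*Proof.* The spectral bound follows from (G1). The law of $R$ is invariant under orthogonal changes of basis within each block. Hence
$$
\mathbb ER=\operatorname{diag}(r_jI)_j,\qquad \mathbb E\,R\Pi_iR=\operatorname{diag}(S_{ij}I)_j
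$$
for some scalars $r_j$ and $S_{ij}$.

The map $Z\mapsto(I+ZZ^\top)^{-1}$ is $1$-Lipschitz in operator norm. So for a unit vector $y$, both $y^\top Ry$ and $y^\top R\Pi_iRy$ are $2\sqrt{\theta/p}$-Lipschitz functions of $\Omega$. By (G2), each is within $1/\kappa$ of its mean except with probability $2e^{-\kappa^2/(4\theta)}$. A $1/4$-net of the unit sphere of $\mathcal U$, of size at most $9^{\dim\mathcal U}$, extends these estimates to all of $\mathcal U$. Both formulas follow, with $A_{ij}=S_{ij}/r_j^2-\delta_{ij}$.

It remains to estimate $r_i$ and $A_{ij}$. On the event of the spectral bound,
$$
\|\theta R-\Lambda^{-3/2}W^{-1}\Lambda^{-3/2}\|\le C/\theta.
$$
The complementary event contributes $o(1)$ to the expectations. The empirical spectral distribution of $W$ converges to the Marchenko–Pastur law with ratio $1/2$ [17], whose inverse moments of orders one and two are $2$ and $8$.

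Let $y$ be a fixed unit vector in block $j$. By orthogonal invariance, $y^\top W^{-1}y\to2$ and $\|W^{-1}y\|^2\to8$ in probability, and the component of $W^{-1}y$ orthogonal to $y$ has uniformly distributed direction. Thus $\|\Pi_iW^{-1}y\|^2\to4\delta_{ij}+4/q$. Letting $\kappa\to\infty$ and then $\theta\to\infty$, we obtain
$$
\theta r_i\to2\lambda_i^{-3},\qquad A_{ij}\to\frac{\lambda_j^3}{q\lambda_i^3}>0.\qquad∎
$$
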